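# Quantum best-arm identification by teams of entangled walkers on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum search gains only a factor $\sqrt p$ from $p$ parallel processors, whereas $p$ entangled probes estimate a parameter $p$ times faster. Best-arm identification involves both tasks, and on a graph the agents must also meet in order to probe the same arm. In this paper, we formulate the problem for $p$ quantum walkers that start at one vertex of a known connected graph. We show that the number of rounds needed for constant confidence is governed by
$$T^\star=D+\sqrt{C/p}+\sqrt{M/p}+\sqrt H/p .$$
Here $D$ is the largest distance from the start, $C$ is an optimized commute time, $H$ is the usual sum of inverse squared gaps, and $M$ is a gap-weighted resistance that measures the cost of meeting. We prove an $\Omega(T^\star)$ lower bound for every environment whose best winning probability lies in $[1/4,3/4]$, even with instantaneous quantum communication. We attain $T^\star$ up to a subpolynomial factor, without knowing the gaps and with interactions only between walkers at the same vertex. The factor is polylogarithmic when $D$ is polylogarithmic or the gaps are equal. Unentangled walkers need $\Omega(\sqrt{H/p})$ rounds on the same environments, so entanglement can save a factor $\sqrt p$, up to logarithms. For detecting a marked vertex, it saves at most a constant factor on any graph.

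## I. Introduction

The *multi-armed bandit* problem is a basic model of learning by trial. An agent selects arms and receives random rewards whose distributions it does not know. In *best-arm identification* (BAI), the goal is to name the arm with the largest mean. If arm $v$ falls short of that mean by $\Delta_v$, the classical cost is $H=\sum_v\Delta_v^{-2}$ trials, up to logarithms [1].

Two variants bring the model closer to physical decision making. In *graph bandits*, the arms occupy the vertices of a graph along which the agent travels [2]. In *distributed exploration*, several agents share the work [3]. A group of mobile sensors looking for the strongest signal faces both at once.

Quantum solutions have been studied for a single agent. Casalé et al. [4] applied amplitude amplification to BAI. Wang et al. [5] showed that $\sqrt H$ queries are necessary and sufficient, up to logarithms, when all arms are accessible. Yamagami et al. [6] introduced the spatial problem. They proposed an algorithm based on Szegedy's walk [7], analyzed it on complete and complete bipartite graphs, and asked how spatial constraints affect the running time on arbitrary graphs.

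We address that question for a team of $p$ quantum agents. Two known principles point in opposite directions. Zalka [8] showed that parallel search gains only $\sqrt p$, and that independent searchers are optimal. In quantum metrology, entangled probes of the same parameter gain $p$ [9]. Searching thus favors a team that disperses, while estimating favors a team that stays together. The graph determines the cost of passing from one formation to the other.

We determine the resulting trade-off, up to a subpolynomial factor. It contains a term $\sqrt{M/p}$ that is dominated by the others both for a single walker and for ordinary search. Because of this term, two environments with the same graph and the same gaps can require polynomially different times, depending on where the nearly optimal arms lie. Our algorithm adapts to their positions without being told them. We are not aware of an earlier determination of the parallel complexity of quantum BAI, even on the complete graph.

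Our study lies between spatial search, parallel query algorithms and quantum estimation. The closest lower bound is that of Li [10], who treats one walker searching a vertex-transitive graph by weighting the hybrid argument [11] with an electrostatic potential. We borrow the idea of a weighted overlap. Our weight depends on the whole team and vanishes once sufficiently many walkers have gathered. Specific multi-particle search dynamics were studied in Refs. [12,13], and parallel amplitude estimation of one mean in Ref. [14]. Our algorithm combines the recursion over regions of Aaronson and Ambainis [15], where a similar subpolynomial loss appears, with successive halving [16] and the nested amplification of Ambainis, Kokainis and Vihrovs [17].

Section II introduces the model and two tools. Section III states the problem and the method. Section IV gives the main theorems, and Sec. V applies them to examples. Sections VI and VII discuss open problems and conclude. The theorems are proved in the appendices.

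## II. Quantum walkers on graphs and electrical networks

### A. Teams of walkers

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices. Fix a start vertex $s$, and let $D=\max_v\operatorname{dist}(s,v)$. Logarithms are to base two, and all implicit constants are absolute.

Each vertex $v$ holds an arm, described by a unitary *sampler* $A_v$ on a register that includes a reward qubit. The *winning probability* $q_v$ is the probability that this qubit is $1$ in $A_v|0\rangle$. For example, the environment states of Refs. [4,6] give
$$A_v|0\rangle=\sum_\sigma\sqrt{\eta_v(\sigma)}\,|\sigma\rangle|f(v,\sigma)\rangle .$$

There are $p$ walkers, all initially at $s$. Walker $i$ has an arc register $|x_i,y_i\rangle$, where $x_i$ is its position and $y_i$ is $x_i$ or a neighbor of it. It also carries a sample register, a control register and an arbitrarily large workspace. A *round* consists of a coin, a shift, another coin and a pull.

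- A **coin** is a unitary that preserves all positions and does not depend on the samplers.
- The **shift** maps $|x_i,y_i\rangle$ to $|y_i,x_i\rangle$ for every $i$.
- In a **pull**, each walker applies $A_{x_i}$, $A_{x_i}^\dagger$ or the identity to its sample register, as selected by its control register.

Measurements and random choices are allowed and can be purified in the workspace. A general coin may couple distant walkers. We call a strategy *local* if each coin is a product over the occupied vertices, in which each factor acts on the walkers at that vertex and does not depend on the others.

### B. Resistances and potentials

Let $w$ range over positive edge conductances with $\sum_ew_e=1$. Write $R_w(v)$ for the effective resistance between $s$ and $v$. The corresponding random walk has commute time $2R_w(v)$ between these vertices.

A *potential* is a family $g=(g_v)_{v\in V}$ of real functions on $V$ such that $g_v(s)=0$ and
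$$\sum_v\big(g_v(x)-g_v(y)\big)^2\le1\qquad\text{for every edge }\{x,y\}.\tag{1}$$
In particular, $\sum_vg_v(x)^2\le\operatorname{dist}(s,x)^2$. The following duality is of the kind used in resistance minimization [18].

**Lemma 1.** *For all $a_v\ge0$,*
$$\max_g\sum_va_vg_v(v)=\inf_w\Big(\sum_va_v^2R_w(v)\Big)^{1/2},\qquad \max_g\sum_vg_v(v)^2=\inf_w\max_vR_w(v).$$

*Proof.* The first maximum is a convex program for which $g=0$ is strictly feasible. Give the constraints (1) multipliers $tw_e$. By Dirichlet's principle, the dual function is $t+\sum_va_v^2R_w(v)/(4t)$. Minimizing over $t$ and $w$ gives the first identity.

Since $R_w(v)$ is convex in $w$, the minimax theorem gives $\inf_w\max_vR_w(v)=\max_\mu\inf_w\sum_v\mu_vR_w(v)$, where $\mu$ is a probability distribution. Apply the first identity with $a_v=\sqrt{\mu_v}$ and maximize over $\mu$. ∎

### C. Estimation by entangled walkers

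The next lemma is a simple form of parallel amplitude estimation; see also Ref. [14].

**Lemma 2.** *Let $\xi\in(0,1]$ and $\varepsilon\in(0,1/2)$. With local coins, $m$ walkers at $v$ can estimate $q_v$ to within $\xi$, with failure probability at most $\varepsilon$, in*
$$O\Big(\Big(1+\frac1{m\xi}\Big)\log^2\frac2{\xi\varepsilon}\Big)\ \text{rounds}.$$

*Proof.* Gilyén, Arunachalam and Wiebe [19] implement the controlled phase $e^{iq_v}$ to error $\eta$ with $O(\log(1/\eta))$ uses of $A_v$ and $A_v^\dagger$. Phase estimation needs the map $|k\rangle\mapsto e^{ikq_v}|k\rangle$ for $0\le k<K$, where $K=O(1/\xi)$. Coherently divide $k$ into $m$ shares of size at most $\lceil K/m\rceil$. Let each walker apply its share with $\eta=1/(100K)$, and then uncompute the shares. Take the median of $O(\log(1/\varepsilon))$ such estimates. ∎

## III. Best-arm identification by a team

### A. Problem setting

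An *environment* is a family of samplers with a unique best arm $v^\star$. Put $q^\star=q_{v^\star}$ and $\Delta_v=q^\star-q_v$ for $v\ne v^\star$. Let $\Delta$ be the smallest of these gaps, and set $\Delta_{v^\star}=\Delta$.

A strategy knows $G$, $s$ and $p$, and may stop at any time to announce an arm. It is *sound* if, on every environment, it announces a wrong arm with probability at most $1/3$. It *finishes in $T$ rounds* on an environment if it has announced $v^\star$ by round $T$ with probability at least $2/3$.

Define
$$H=\sum_v\frac1{\Delta_v^2},\qquad C=\inf_w\max_vR_w(v),\qquad M=\inf_w\Big(\sum_v\frac{R_w(v)}{\Delta_v^2}\Big)^{1/2},$$
and
$$T^\star=D+\sqrt{\frac Cp}+\sqrt{\frac Mp}+\frac{\sqrt H}p.\tag{2}$$

The following heuristic explains the third term. Divide the team into *flocks* of $m$ walkers that travel together. Each flock tests an arm $m$ times faster, but there are only $p/m$ searchers. This suggests a time $\sqrt{m/p}\,(\sqrt C+\sqrt H/m)$, whose minimum over $m$ is of order $(CH)^{1/4}/\sqrt p$. The quantity $M\le\sqrt{CH}$ refines this estimate by allowing different flock sizes at different arms.

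### B. Proposed method

The basic subroutine is a *certifier*. Given a set $S\subseteq V$, a threshold $\theta$ and a time budget, it either *clears* $S$ or raises an *alarm*. Except with small probability, it clears $S$ only if $q_v<\theta$ for all $v\in S$. An insufficient budget may cause an alarm, so the certifier need not know the gaps.

For a budget $T$, put $\xi=1/(8pT)$. We obtain an upper bound $U(S)$ on the means in $S$ by bisection on the grid $\{-\xi,0,\xi,\dots,1+\xi\}$, starting from its two ends. A cleared threshold replaces the upper end, and an alarm replaces the lower end. When the ends are adjacent, $U(S)$ is the upper one.

**Algorithm 1.** Label the arms by binary strings of length $\lceil\log n\rceil$. For $T=2D,4D,8D,\dots$:

1. For each bit position, split $V$ into $S_0$ and $S_1$ according to that bit. Record the bit whose set has the larger value of $U$.
2. If the recorded bits name an arm $\hat v$, take all walkers there, obtain an estimate $\hat q$ of its mean to within $\xi$, and return.
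3. If $\hat q-\xi\ge U(V\setminus\{\hat v\})$, announce $\hat v$ and stop.

We construct two certifiers. The *adaptive certifier* works recursively on nested regions of $G$. Within a region, it examines a random batch of subregions and doubles the number of walkers sent to those that remain uncleared. It then amplifies over the choice of the batch. The *flock certifier* divides the team into independent flocks, each of which performs a Szegedy walk.

## IV. Performance on arbitrary graphs

All four statements hold for every connected graph, every start vertex and every $p\ge1$. Put $L=\log(2np/\Delta)$.

**Theorem 1.** *On any environment with $1/4\le q^\star\le3/4$, every sound strategy needs $\Omega(T^\star)$ rounds to finish. The strategy need not be local.*

**Theorem 2.** *Algorithm 1 with the adaptive certifier is sound and local. On every environment it finishes in*
$$T^\star\cdot L^{O(1)}\,2^{O(\sqrt{\log D\,\log L})}$$
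*rounds.*

The factor separating these bounds is subpolynomial in $np/\Delta$, and it is $L^{O(1)}$ whenever $D\le L^{O(1)}$. Thus, on the environments of Theorem 1, communication between distant walkers saves at most this factor.

For the worst case at a given smallest gap, the loss is polylogarithmic on every graph. Let $\overline T(\delta)$ be the value of (2) when every $\Delta_v$ is replaced by $\delta$.

**Theorem 3.** *Algorithm 1 with the flock certifier is sound and local. On every environment it finishes in $\overline T(\Delta)\,L^{O(1)}$ rounds.*

When the gaps are equal, $\overline T(\Delta)=T^\star$. The last theorem shows that these running times generally require entanglement.

**Theorem 4.** *Suppose that the team consists of fixed groups of at most $m$ walkers, which share no entanglement and exchange only classical messages. On any environment with $1/4\le q^\star\le3/4$, every sound strategy of this kind needs $\Omega(\sqrt{H/(pm)})$ rounds to finish.*

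The classical messages may be instantaneous and adaptive. The four theorems are proved in Appendices A–D, respectively.

## V. Examples

### A. Complete and complete bipartite graphs

Let $H_1=\sum_v1/\Delta_v$. On every graph,
$$\frac{n-1}2\le C\le D^2n,\qquad \frac{H_1-1/\Delta_s}{\sqrt2}\le M\le DH_1.\tag{3}$$
For the lower bounds, apply Lemma 1 with $g_v=\mathbf 1_v/\sqrt2$ for $v\neq s$ and $g_s=0$. For the upper bounds, add conductance $1/(Dn)$, or $1/(DH_1\Delta_v)$, along a shortest path to each $v$.

The graphs considered in Ref. [6] have $D\le2$. Since $n\le H_1$ and $\sqrt{1/(p\Delta_s)}\le1+\sqrt H/p$, both families have
$$T^\star=\Theta\big(1+\sqrt{H_1/p}+\sqrt H/p\big).$$
For equal gaps, this is of order
$$\frac{\sqrt n}{p\Delta}\quad\text{if }p\le\frac1\Delta,\qquad\qquad \sqrt{\frac n{p\Delta}}\quad\text{if }\frac1\Delta\le p\le\frac n\Delta .$$
Take $q^\star=1/2$. By Theorem 4, unentangled walkers need $\Omega(\sqrt{n/p}/\Delta)$ rounds. Up to logarithms, entanglement therefore saves a factor of at least $\min\{\sqrt p,\Delta^{-1/2}\}$ throughout this range.

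### B. Stars with long legs

Join $k\ge3$ paths of length $k$ at $s$, and take $p=k$. Let the best arm have mean $1/2$, let $k-1$ rivals have mean $1/2-k^{-3/2}$, and let all other arms have mean $1/4$. Then $D=k$, $C\le k^3$ and $H=\Theta(k^4)$. The terms of (2) other than $\sqrt{M/p}$ are all $O(k)$.

Let $H^{(j)}$ be the contribution of leg $j$ to $H$. Conductances proportional to $\sqrt{H^{(j)}}$ give $M\le k\sum_j\sqrt{H^{(j)}}$.

- If the $k$ leading arms occupy one leg, then $M=O(k^3)$. The optimal time is $k^{1+o(1)}$.
- If they occupy the $k$ tips, then $M=\Theta(k^{7/2})$. For the lower bound, let $g_v$ be the distance from $s$ on the leg of tip $v$, and zero elsewhere. The optimal time is $k^{5/4+o(1)}$.

Unentangled walkers need $\Omega(k^{3/2})$ rounds in both cases. For a single walker, $T^\star=\Theta(k^2)$ in both cases, so the dependence on placement is an effect of the team.

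### C. Deterministic rewards

In ordinary spatial search, $A_v$ flips the reward qubit if $v$ is marked and is the identity otherwise. Our proofs then lose no logarithms.

**Corollary 5.** *On every connected graph, deciding with error at most $1/3$ whether a marked vertex exists takes $\Theta(D+\sqrt{C/p})$ rounds. Independent walkers attain this bound.*

This extends the scaling in Zalka's theorem to arbitrary graphs. The proof is at the end of Appendix C.

## VI. Discussions

Several questions remain. First, for unequal gaps on graphs of large diameter, our bounds differ by more than a polylogarithmic factor. The loss arises because each level of the recursion must discover how many walkers its subregions need. We do not know whether it is necessary.

Second, the lower bounds for BAI assume that $q^\star$ is bounded away from $0$ and $1$. For rare rewards, a bound that accounts for the variance should replace (2). We have also fixed the confidence level.

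Finally, we assume a known graph, noiseless samplers with inverses, and free computation inside a coin. Noise would limit the useful size of a flock, and its effect on the trade-off deserves a separate study.

## VII. Conclusions

We have characterized, up to a subpolynomial factor, the time that a quantum team needs to identify the best arm on a known graph when the best winning probability lies in $[1/4,3/4]$. The four terms of (2) account for reaching the arms, searching among them, gathering at them and estimating their means. Entanglement saves at most a constant factor in detecting a marked vertex, but it gives a polynomial advantage when rewards are stochastic. The size of that advantage depends on the graph and on the positions of the competing arms.

## Appendix A: Proof of Theorem 1

Suppose that a sound strategy finishes in $T$ rounds, and purify its first $T$ rounds.

**Alternative environments.** Write $q_v=\sin^2\alpha_v$ and $q^\star=\sin^2\alpha^\star$, with angles in $[0,\pi/2]$. Then $\alpha^\star\in[\pi/6,\pi/3]$. For $v\ne v^\star$,
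$$\Delta_v=\sin(\alpha^\star-\alpha_v)\sin(\alpha^\star+\alpha_v)\ge0.4\,(\alpha^\star-\alpha_v).$$
Follow $A_v$ by a rotation through slightly more than $\alpha^\star-\alpha_v$ in the plane of the losing and winning parts of $A_v|0\rangle$. If $q_v=0$, use any winning vector. This gives a sampler $A_v'$ with
$$\|A_v'-A_v\|\le3\Delta_v\tag{A1}$$
that makes $v$ the unique best arm.

Let $\psi$ and $\psi^v$ be the states of the runs on the original and modified environments. By round $T$, they announce $v^\star$ with probabilities at least $2/3$ and at most $1/3$, respectively. Hence their final states satisfy
$$|\langle\psi|\psi^v\rangle|\le2\sqrt2/3.\tag{A2}$$
Some $v\ne v^\star$ has distance at least $D-1$ from $s$, and it must be pulled. Thus $T\ge\max\{1,D-1\}\ge D/2$.

**A weighted overlap.** Take a potential $g$ and numbers $\lambda_v\ge0$ for $v\ne v^\star$, with sum $Z>0$. Omit indices with $\lambda_v=0$. For a position vector $\mathbf x=(x_1,\dots,x_p)$, define
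$$W_v(\mathbf x)=\max\Big\{0,\ 1-\Big(\frac1{\lambda_v}\sum_{i=1}^pg_v(x_i)^2\Big)^{1/2}\Big\},\qquad F=\sum_v\frac{\lambda_v}Z\langle\psi|W_v|\psi^v\rangle .$$
Initially $F=1$. Coins commute with $W_v$ and leave $F$ unchanged.

We repeatedly use the following consequence of Cauchy–Schwarz, valid for any operators $X_v$:
$$\Big|\sum_v\frac{\lambda_v}Z\langle\psi|X_v|\psi^v\rangle\Big|\le\Big(\sum_v\frac{\lambda_v}Z\|X_v^\dagger\psi\|^2\Big)^{1/2}.\tag{A3}$$

*Shifts.* A shift replaces $W_v(\mathbf x)$ by $W_v(\mathbf y)$ in the arc basis. The triangle inequality in $\mathbb R^p$ and (1) give
$$\sum_v\lambda_v\big(W_v(\mathbf y)-W_v(\mathbf x)\big)^2\le\sum_i\sum_v\big(g_v(y_i)-g_v(x_i)\big)^2\le p .$$
By (A3), a shift changes $F$ by at most $a=\sqrt{p/Z}$. If $g=0$, we may take $a=0$.

*Pulls.* Let $k_v(\mathbf x)$ be the number of walkers at $v$. On the subspace with positions $\mathbf x$, the two pull operators differ by at most $3\Delta_vk_v(\mathbf x)$, by (A1). They commute with $W_v$. Hence a pull changes $F$ by at most
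$$b=3\max_{\mathbf x}\Big(\frac1Z\sum_v\lambda_v\Delta_v^2\,k_v(\mathbf x)^2\,W_v(\mathbf x)^2\Big)^{1/2}.$$

*The final state.* Every walker is within distance $T$ of $s$, so
$$\sum_v\lambda_v(1-W_v(\mathbf x))^2\le\sum_i\sum_vg_v(x_i)^2\le pT^2 .$$
Replacing each $W_v$ by $1$ therefore changes $F$ by at most $Ta$. With (A2), we obtain
$$1-2\sqrt2/3\le T(2a+b).\tag{A4}$$

**Three choices of weights.** Note that $\sum_vk_v\le p$, and that $W_v\ne0$ implies $k_v\,g_v(v)^2<\lambda_v$.

1. Take $g=0$ and $\lambda_v=\Delta_v^{-2}$. Then $Z\ge H/2$ and $b\le3p/\sqrt Z$. Hence $\sqrt H=O(pT)$.

2. Take $g$ attaining $C$ in Lemma 1, and $\lambda_v=g_v(v)^2$. Then $W_v\ne0$ forces $k_v=0$, so $b=0$ and $Z=O(pT^2)$. The omitted term for $v^\star$ is at most $D^2$. Hence $C=O(pT^2)$.

3. Take $g$ attaining $M$, with $g_v(v)\ge0$, and $\lambda_v=g_v(v)/\Delta_v$. Whenever $W_v\ne0$,
$$\lambda_v\Delta_v^2k_v^2\le\frac{\lambda_v^2\Delta_v^2}{g_v(v)^2}\,k_v=k_v .$$
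Thus $b\le3\sqrt{p/Z}$ and $Z=O(pT^2)$. The omitted term is at most $D/\Delta\le D\sqrt H=O(pT^2)$. Hence $M=O(pT^2)$.

In cases 2 and 3, the bound on $Z$ is trivial if $Z=0$. Together with $T\ge D/2$, these estimates prove the theorem. ∎

## Appendix B: Proof of Theorem 2

At the stage with budget $T$, put
$$\Lambda=\lceil\log(npT)\rceil\ge2,\qquad \varepsilon=(npT)^{-10}.$$

### 1. From certification to identification

Call a pair $(S,\theta)$ *bad* if $q_v\ge\theta$ for some $v\in S$. Call it *good* if $v^\star\notin S$ and $\theta\ge q^\star-\Delta/2$. The estimate in Algorithm 1 is made with failure probability $\varepsilon$, in $O(\Lambda^2T)$ rounds.

**Lemma 3.** *Suppose that at every stage the certifier clears each bad pair with probability at most $\varepsilon$. Then Algorithm 1 is sound. If, at some stage with $T\ge1/(p\Delta)$, it also clears each good pair with probability at least $1-\varepsilon$, then the algorithm finishes by the end of that stage.*

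*Proof.* A stage uses at most $10\Lambda^2$ certifications and estimates. The sum of $10\Lambda^2\varepsilon$ over all stages is less than $1/3$. Assume that none of these calls errs.

Then $U(S)$ exceeds every mean in $S$, so any announced arm is the best. At the specified stage, $\xi\le\Delta/8$. If $v^\star\notin S$, the lower end of the bisection stays below $q^\star-\Delta/2$, so $U(S)<q^\star-3\Delta/8$. If $v^\star\in S$, then $U(S)>q^\star$. All recorded bits are therefore correct. The final comparison succeeds because $\hat q-\xi\ge q^\star-\Delta/4$. ∎

### 2. A hierarchy of regions

For $Y\subseteq V$, write $H(Y)=\sum_{v\in Y}\Delta_v^{-2}$.

**Lemma 4.** *If nonempty sets $Y_1,\dots,Y_k$ have pairwise distances at least $d$, where $1\le d\le D$, then*
$$kd^2\le8C+D^2,\qquad d\sum_j\sqrt{H(Y_j)}\le\sqrt8\,M+D\sqrt H .$$

*Proof.* The functions $\beta_j(x)=\max\{0,d/2-\operatorname{dist}(x,Y_j)\}$ have disjoint supports. At most one is nonzero at $s$; discard it. For the remaining $j$ and $v\in Y_j$, set
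$$g_v=\frac{\beta_j}{\Delta_v\sqrt{2H(Y_j)}},$$
and set all other $g_v$ to zero. Along an edge, at most two functions $\beta_j$ change, each by at most one, so $g$ is a potential. Each remaining set contributes $d^2/8$ to $\sum_vg_v(v)^2$ and $d\sqrt{H(Y_j)/8}$ to $\sum_vg_v(v)/\Delta_v$. Apply Lemma 1. The discarded set accounts for the terms containing $D$. ∎

We use the standard ball-growing decomposition [20]. Given a set $X$ and $d\ge1$, a *pass* starts with the set $R$ of points of $X$ not yet assigned. Choose $v\in R$ and the least $j\ge0$ for which the ball of radius $(j+1)d$ about $v$ contains at most twice as many points of $R$ as the ball of radius $jd$. Then $j\le\log n$. Make the points of $R$ in the smaller ball a region with center $v$, and delete the larger ball from $R$. Repeat until $R$ is empty.

The regions of one pass are more than $d$ apart and cover at least half of the unassigned points. Thus $\Lambda$ passes partition $X$.

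Fix an integer $\ell\ge1$, and put $\rho=D^{1/\ell}$ and $r_i=\lceil\Lambda\rho^i\rceil$. The only region of level $\ell$ is $V$, with center $s$. For $1\le i<\ell$, decompose each region of level $i+1$ with $d=\rho^i$ to obtain its *children*. The regions of level zero are single vertices.

The center of a level-$i$ region is within distance $r_i$ of the centers of its children. Group the level-$i$ regions by the pass numbers of themselves and their ancestors. This gives at most $\Lambda^\ell$ families, each with pairwise distances at least $\rho^i$.

Now fix $(S,\theta)$. Set $h_v=0$ outside $S$. For $v\in S$, set $h_v=(\theta-q_v)^{-2}$ if $q_v<\theta$, and $h_v=\infty$ otherwise. Let $h(X)=\sum_{v\in X}h_v$. Define $B(X)=0$ at level zero, and at level $i\ge1$ define
$$B(X)=\sum_{Y\text{ child of }X}b(Y),\qquad b(Y)=B(Y)+r_i^2+r_i\sqrt{h(Y)} .$$

For a good pair, $h_v\le4\Delta_v^{-2}$. Each of $C$, $D^2$, $M$ and $D\sqrt H$ is at most $p(T^\star)^2$, and $r_{i+1}\le2\Lambda\rho\cdot\rho^i$. Applying Lemma 4 to every family therefore gives
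$$h(V)\le4H,\qquad B(V)\le\Lambda^{O(\ell)}\rho^2\,p\,(T^\star)^2.\tag{B1}$$

### 3. The adaptive certifier

A *tour* is a local circuit that takes a set of walkers from a vertex back to that vertex and acts as a unitary on their data registers. Tours can be composed, controlled and inverted.

Disjoint subteams can also perform tours at other vertices in parallel, with an assignment controlled by the data. To do so, the team computes each walker's instructions into a scratch register before leaving, pads all trips to the same length, and erases the instructions after returning. Between tours all walkers are together, so any reflection on their data is a local coin. The procedures below are described using random choices and measurements, and are purified when used as subroutines.

**Lemma 5.** *Let $\kappa_i=(c\Lambda^6)^{i+1}$ for a sufficiently large integer constant $c$. For every region $X$ of level $i$, every $m\le p$ and every $t\le T$, there is a tour $\mathrm{Cert}_X(m,t)$ of $m$ walkers from the center of $X$, lasting at most $t$ rounds, with the following properties.*

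*(a) If $h(X)=\infty$, it clears with probability at most $\varepsilon$.*

*(b) It clears with probability at least $1-\varepsilon$ if*
$$t\ge\kappa_i\Big(r_i+\sqrt{B(X)/m}+\sqrt{h(X)}/m\Big).\tag{B2}$$

*The tour does not depend on $h$ or $B$.*

*Proof.* At level zero, clear immediately if $v\notin S$. Otherwise, for a suitable constant $c_0$, raise an alarm if $t<c_0\Lambda^2$. For larger $t$, use Lemma 2 with accuracy $\xi'=c_0\Lambda^2/(mt)$, and clear if the estimate is below $\theta-\xi'$. Both properties follow.

For $i\ge1$, write $r=r_i$ and $\kappa=\kappa_{i-1}$. Let $J\ge0$ be the largest integer with $c_1\Lambda^5\kappa r3^J\le t$, where $c_1$ is a constant fixed by the time analysis below. Raise an alarm if there is no such integer. Note that $3^J\le T$ and $J+1\le\Lambda$. Put $\eta=1/(64(J+1))$. For large $c$, condition (B2) ensures that $J$ exists and
$$\frac{B(X)}m+\frac{h(X)}{m^2}\le\eta\,9^Jr^2.\tag{B3}$$

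**Batches.** Assign the children of $X$ independently and uniformly to $9^J$ batches. Let $K=14\Lambda$. For $0\le j\le J$, the procedure $F_j$ takes a batch, lists its children, and proceeds as follows.

1. For $u=1,2,4,\dots$ up to $m$, perform $2K$ waves. In each wave, send subteams of $u$ walkers to up to $\lfloor m/u\rfloor$ listed children not yet tried with this $u$. Each subteam runs $\mathrm{Cert}_Y(u,3\kappa r)$ and returns. Delete the cleared children from the list.
2. For each of the first $K$ remaining children, run $\mathrm{Cert}_Y(m,3^{j+1}\kappa r)$ with the whole team, and delete the child if it is cleared.
3. Raise an alarm if the list is not empty.

This takes $O(\Lambda^2\kappa r3^j)$ rounds. It makes at most $2np$ calls, so the probability that any of them violates (a) or (b) is at most $\varepsilon'=2np\varepsilon$. Our choice of $\varepsilon$ gives $\varepsilon'\le\eta9^{-J}$.

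Let $f_j(z)$ be the alarm probability of $F_j$ on batch $z$. If $h(X)=\infty$, the batch $z_0$ containing a child with $h(Y)=\infty$ satisfies
$$f_j(z_0)\ge1-\varepsilon'\quad\text{for all }j.\tag{B4}$$

Suppose instead that (B3) holds. Give child $Y$ the load $x(Y)=\min\{1,2b(Y)/(mr^2)\}$. The expected total load of a batch is at most one. Since $2^x\le1+x$ on $[0,1]$, that total exceeds $K$ with probability at most $e\,2^{-K}$. Thus, except with probability $\varepsilon/2$, every batch has load at most $K$. Fix such an assignment, and consider a run of $F_j$ in which no call errs.

A subteam of size $u$ clears $Y$ whenever $b(Y)\le ur^2$, because all three terms in the child's condition (B2) are then at most $r$. Inductively, every child still listed when size $u$ begins has $b(Y)>ur^2/2$. This also holds for $u=1$, since $b(Y)\ge r^2$. Such a child has load at least $u/m$. The list therefore has at most $Km/u\le2K\lfloor m/u\rfloor$ entries, and the waves reach all of them.

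After step 1, every remaining child has load one, so step 2 reaches all of them. It clears $Y$ unless $B(Y)>9^jmr^2$ or $h(Y)>9^jm^2r^2$. By (B3), at most $\eta9^{J-j}$ children of $X$ are of this kind. Consequently,
$$9^{-J}\sum_zf_j(z)\le\eta9^{-j}+\varepsilon'\le2\eta9^{-j}.\tag{B5}$$

**Amplification.** We distinguish (B4) from (B5) by nested amplification, following Ref. [17]. Let $\mathcal A_0$ prepare a uniform superposition of batches and run $F_0$. For $j\ge1$, let $\mathcal A_j$ run $\mathcal A_{j-1}$ with one step of amplitude amplification on its alarm, and then run $F_j$ with fresh workspace. Its alarm is the conjunction of the two alarms.

Let $a_j$ be the alarm probability of $\mathcal A_j$. One amplification step multiplies the alarm component by $3-4a_j$ [21]. Hence
$$a_j=\Big(9^{-J}\sum_z\prod_{k\le j}f_k(z)\Big)\prod_{k<j}(3-4a_k)^2 .$$
Under (B5), every $a_j$ is at most $2\eta$. Under (B4), some $a_j$ is at least $8\eta$. Otherwise we would have
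$$a_J\ge\big(1-(J+1)\varepsilon'\big)\Big(1-\frac83\sum_{k<J}a_k\Big)\ge\frac{63}{64}\cdot\frac23>8\eta,$$
which is a contradiction.

The certifier runs each $\mathcal A_j$ a total of $O(\Lambda^2)$ times. It clears if every observed alarm frequency is at most $4\eta$. Chernoff's bound makes the error of this decision at most $\varepsilon/2$, which proves (a) and (b).

Finally, $\mathcal A_j$ uses $F_k$ or its inverse $3^{j-k}$ times, so it takes $O(\Lambda^3\kappa r3^j)$ rounds. The total is $O(\Lambda^5\kappa r3^J)$, which is at most $t$ for a suitable $c_1$. ∎

### 4. Completion of the proof

The adaptive certifier is $\mathrm{Cert}_V(p,T)$, with
$$\ell=\max\big\{1,\lceil\sqrt{\log D/\log\Lambda}\,\rceil\big\}.$$
By Lemma 5 and (B1), the hypotheses of Lemma 3 hold once $T$ exceeds a bound of the form
$$\Lambda^{O(\ell)}D^{1/\ell}\,T^\star\le\Lambda^{O(1)}2^{O(\sqrt{\log D\log\Lambda})}\,T^\star .$$
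By (3), $T^\star\le(n/\Delta)^{O(1)}$. The bound is therefore reached at a stage with $T\le(2np/\Delta)^{O(1)}$, where $\Lambda=O(L)$. A stage takes $O(\Lambda^2T)$ rounds, and the budgets increase geometrically. This proves the theorem. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 5

We keep $\Lambda$ and $\varepsilon$ from Appendix B. If $T<\overline T(1)$, the flock certifier raises an alarm. Otherwise, let $\delta$ be the least number with $\overline T(\delta)\le T$.

An *arm test* estimates $q_v$ to within $\delta/8$ and passes if the estimate is below $\theta-\delta/8$. Except with probability $\varepsilon_1$, it passes if $q_v\le\theta-\delta/2$ and fails if $q_v\ge\theta$. We take $\varepsilon_1$ to be a sufficiently large constant power of $\varepsilon$. With $m$ walkers, a test takes
$$\tau=O\big(\Lambda^2(1+1/(m\delta))\big)$$
rounds.

**Flock sizes.** Put $B=4pT^2$. Take conductances that minimize $\max_vR_w(v)$ to within a factor two, and conductances that do the same for $\sum_vR_w(v)$. Since $\overline T(\delta)\le T$, their average $w$ satisfies
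$$R_w(v)\le B,\qquad \sum_vR_w(v)\le B^2\delta^2/4 .$$
Assign to $v$ the largest power of two not exceeding $\min\{p,B/R_w(v)\}$. Let $S_m$ consist of the arms of $S$ assigned the value $m$. Then
$$R_w(v)\le B/m\ \ (v\in S_m),\qquad |S_m|\le Bm\delta^2,\qquad |S_m|\le3B/m.\tag{C1}$$
For the second inequality, use $R_w(v)>B/(2m)$ if $2m\le p$, and $n\le p^2T^2\delta^2$ otherwise. For the third, every $v\ne s$ has weighted degree at least $1/R_w(v)$, and the weighted degrees sum to two.

We treat the at most $\Lambda$ nonempty classes in turn, and clear $S$ if none raises an alarm.

If $m\delta T<1$, test each arm of $S_m$ directly with $\lceil1/(\delta T)\rceil\le p$ walkers. By (C1), these subteams have total size at most $8p$. Thus $O(1)$ waves of $O(\Lambda^2T)$ rounds suffice. Assume from now on that $m\delta T\ge1$. Then
$$\tau=O(\Lambda^2T),\qquad |S_m|\tau^2=O(\Lambda^4B/m).\tag{C2}$$

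**The network.** We use the electrical analysis of quantum walks [22], with the test laid out along a path as in Ref. [23]. Attach to each $v\in S_m$ a path of $\tau$ edges, each of conductance $1/(|S_m|\tau)$. Call its tip $v^+$. The weighted degrees now sum to four.

Take a shortest-path tree from $s$, whose depth is at most $D^+=D+\tau$. For each tree edge $e$, let $u_e$ be the total weighted degree below it, and add $u_e/D^+$ to its conductance. Denote the new conductances again by $w$, the new weighted degrees by $d(x)$, and their sum by $d_0$. Since $\sum_eu_e\le4D^+$, we have $4\le d_0\le12$. Likewise, the new total degree below $e$ is at most $3u_e$.

Sending $d(x)$ units from every $x$ to $s$ along the tree therefore has energy at most $9D^+\sum_eu_e\le36(D^+)^2$. Continue this flow from $s$ to any chosen tip $v^+$ by the electrical flow. By (C1) and (C2), the resulting flow $f$ has energy
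$$\sum_ef(e)^2/w_e=O(\Lambda^4B/m).\tag{C3}$$
Its net outflow is $d(x)$ at every $x\ne v^+$.

**The walk.** A flock of $m$ walkers simulates one walker on this network. On an attached path, it stays physically at $v$. Crossing the $k$th edge outward executes round $k$ of the arm test, and crossing it inward undoes that round. At $x$, the coin reflects about
$$|\chi_x\rangle=\sum_y\sqrt{w_{xy}/d(x)}\,|x,y\rangle .$$
At a tip, it also changes the sign if the test has failed. One step takes $O(1)$ rounds.

Change the workspace basis at each path vertex by undoing the rounds executed so far. A step then becomes $U=\mathsf S(2\Pi-I)$, where $\mathsf S$ reverses arcs and
$$\Pi=\sum_x|\chi_x\rangle\langle\chi_x|\otimes Q_x .$$
Here $Q_x=I$ except at a tip, where it projects onto the initial workspace states that pass the test.

The flock starts in
$$|\pi\rangle=d_0^{-1/2}\sum_{x,y}\sqrt{w_{xy}}\,|x,y\rangle|0\rangle .$$
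It prepares this state in $O(D^+)$ rounds by creating a superposition of destinations, following the tree, and erasing the destination on arrival. It then chooses $t$ uniformly from $\{1,\dots,T\}$ and performs a Hadamard test of $U^t$. This raises an alarm with probability $\|(I-U^t)\pi\|^2/4$. Finally, it walks back to $s$ and reports.

First suppose that $\varepsilon_1=0$. If all arms of $S_m$ have $q_v\le\theta-\delta/2$, then $U\pi=\pi$, and there is no alarm.

If some $v\in S_m$ has $q_v\ge\theta$, then $Q_{v^+}|0\rangle=0$. Using the flow to $v^+$, put
$$|\omega\rangle=|\pi\rangle-d_0^{-1/2}\sum_{x,y}\frac{f(x,y)}{\sqrt{w_{xy}}}\,|x,y\rangle|0\rangle .$$
This vector is orthogonal to $\chi_x$ for every $x\ne v^+$. Hence $\Pi\omega=0$, whatever the other tests do. Since $f$ is antisymmetric,
$$(I-U)\omega=\omega+\mathsf S\omega=2\pi .$$
It follows that the component of $\pi$ with eigenphases $|\phi|\le1/\|\omega\|$ has norm at most $1/2$. This is the effective spectral gap argument of Ref. [24].

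For $|\phi|\le\pi$, the average of $\sin^2(t\phi/2)$ over $t$ is $\Omega(\min\{1,T^2\phi^2\})$. By (C3), the alarm probability is therefore
$$\Omega\big(\min\{1,T^2/\|\omega\|^2\}\big)=\Omega\big(m/(p\Lambda^4)\big).\tag{C4}$$

For the actual tests, the relevant projectors $Q_x$ are within $O(\sqrt{\varepsilon_1})$ of projectors that fix or annihilate $|0\rangle$ exactly. The probabilities above thus change by $O(T\sqrt{\varepsilon_1})$, which is negligible for our choice of $\varepsilon_1$.

Run $\lfloor p/m\rfloor$ independent flocks in parallel, and repeat $O(\Lambda^5)$ times. The complete certifier takes $\Lambda^{O(1)}T$ rounds. It clears each bad pair with probability at most $\varepsilon$. Once $T\ge\overline T(\Delta)$, we have $\delta\le\Delta$, and it clears each good pair with probability at least $1-\varepsilon$. Lemma 3 proves Theorem 3. ∎

*Proof of Corollary 5.* For the lower bound, compare the run with no marked vertex to the run with only $v$ marked, for every $v\in V$. Equation (A2) holds, and $T\ge D$. In choice 2 of Appendix A, $W_v$ vanishes whenever a walker is at $v$, so pulls contribute nothing. Hence $C=O(pT^2)$.

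For the upper bound, use the walk above with $m=1$, all vertices in one class, and conductances satisfying $R_w(v)\le2C$. The test is exact and has $\tau=1$. We have $n=O(C)$ by (3), and $D^2\le C$ by Lemma 1 applied to a single function $\operatorname{dist}(s,\cdot)$. Thus $\|\omega\|^2=O(C)$. With $T=\lceil\sqrt{C/p}\,\rceil$, each walker detects a marked vertex with probability $\Omega(1/p)$ and never raises a false alarm. A constant number of repetitions suffices. ∎

## Appendix D: Proof of Theorem 4

We may assume that all measurement outcomes, including the announcement, form a public transcript. Fix $v\ne v^\star$. For a set $A$ of groups, let $P_A$ be the distribution of the transcript up to round $T$ when exactly those groups use $A_v'$ in place of $A_v$. Put $u_A=\sqrt{P_A}$, regarded as a unit vector.

The probability of a fixed transcript is a product of one factor per group, each depending only on that group's samplers. For disjoint $A$ and $A'$, this gives $P_AP_{A'}=P_\emptyset P_{A\cup A'}$. Consequently,
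$$\|u_A-u_{A'}\|=\|u_\emptyset-u_{A\cup A'}\| .$$

We now use an argument of Jayram [25]. For disjoint sets $A_1,\dots,A_k$ with $k$ even,
$$\sum_i\|u_{A_i}-u_\emptyset\|^2\ge\frac1k\sum_{i<j}\|u_{A_i}-u_{A_j}\|^2=\frac1k\sum_{i<j}\|u_{A_i\cup A_j}-u_\emptyset\|^2 .$$
Averaging over perfect matchings shows that the sets can be merged in pairs while multiplying the left side by at most $k/(k-1)$. Start from the single groups, padded with empty sets to a power of two. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, repeated merging gives
$$2-\frac{4\sqrt2}3\le\|u_{\rm all}-u_\emptyset\|^2\le4\sum_j\|u_{\{j\}}-u_\emptyset\|^2 .\tag{D1}$$
The first inequality follows as in (A2).

Let $k_{v,j}$ count the walkers of group $j$ at $v$. Let $\psi_t$ be the purified state before pull $t$ in the original environment. The distance $\|u_{\{j\}}-u_\emptyset\|$ is at most the distance between the purified final states. By (A1) and the hybrid argument [11],
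$$\|u_{\{j\}}-u_\emptyset\|^2\le\Big(\sum_{t\le T}3\Delta_v\|k_{v,j}\psi_t\|\Big)^2\le9\Delta_v^2\,T\sum_{t\le T}\|k_{v,j}\psi_t\|^2 .$$
Insert this in (D1), divide by $\Delta_v^2$, and sum over $v\ne v^\star$. Since $\sum_{v,j}k_{v,j}^2\le pm$ in every configuration, we obtain $H=O(pmT^2)$. ∎
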